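\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P_{\xi,L,\gamma,M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\rate}{\mathfrak r_{n,\eps}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Instance-Optimal Differentially Private Score Estimation\\ at Every Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
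\maketitle

\begin{abstract}
Score functions are often learned from sensitive data. For sub-Gaussian distributions on $\R^d$ with $\gamma$-H\"older scores, $\gamma\le1$, Gao, Hung, Wu and Yu (2026) gave an $(\alpha,\beta)$-differentially private score estimator, with $\beta>0$, whose worst-case density-weighted squared error is optimal up to a factor $\log^2n$.

We determine the optimal error up to constants, separately for each distribution, for every $\gamma>0$ and all privacy parameters, with no tail assumption. It is the average of $h^{2\gamma}$ under the distribution, where $h$ is an explicit local bandwidth. A single estimator satisfying pure differential privacy attains it, and no private estimator does better on a small multiplicative neighborhood of any given distribution.

We deduce the minimax rate for sub-Gaussian distributions, which is attained in time $O(n)$. With $\eps=\min(1,\alpha+\beta)$, it is $n^{-2\gamma/(d+2\gamma+2)}+(n\eps)^{-2\gamma/(d+\gamma+1)}$ when $\gamma<d+1$, with no logarithmic factor. At $\gamma=d+1$ the cost of privacy saturates, at $(n\eps)^{-1}$ times a power of $\log(n\eps)$. We find this power except at one boundary value of the class parameters, across which it jumps. As an application, we obtain a purely private diffusion model with the exact minimax rate in total variation.
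\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Score estimation and its applications}

A positive differentiable density $\rho$ on $\R^d$ has \emph{score} $s=\nabla\log\rho$. Estimates of $s$ are used to fit unnormalized models \citep{hyv05}, to run Langevin samplers \citep{song19}, and to guide the denoising steps of diffusion models \citep{ho20}. In these uses the accuracy of an estimate $\hat s$ is measured by
\begin{equation}\label{eq:loss}
R(\hat s,\rho)=\int\|\hat s(x)-s(x)\|^2\rho(x)\dd x .
\end{equation}
The weight $\rho$ is small in the tails, but that is also where data are scarce and the score is large. A sharp risk bound has to balance these effects.

\subsection{Privacy considerations}

Training examples can be extracted from score-based models \citep{carlini23}, which has prompted work on training them under differential privacy (DP), for instance by \citet{dockhorn23}. The minimax theory of private score estimation under the loss \eqref{eq:loss} was initiated by \citet{gao26}. They consider sub-Gaussian distributions with locally $\gamma$-H\"older scores, $0<\gamma\le1$. For fixed $\alpha,\beta>0$ and large $n$, they construct an $(\alpha,\beta)$-DP estimator whose risk is at most a constant times
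\begin{equation}\label{eq:gao}
\max\big(n^{-2\gamma/(d+2\gamma+2)},\,(n\alpha)^{-2\gamma/(d+\gamma+1)}\big)\log^2n ,
\end{equation}
and for $\beta\le\alpha$ they prove the same lower bound without the logarithm. Their estimator runs a Markov chain for a high-degree polynomial number of steps, and its privacy depends on the chain having mixed. To our knowledge, \eqref{eq:gao} is the best available bound for this problem.

The bound leaves a logarithmic gap. It also says nothing about smoother scores, about heavier tails, or about which distributions in the class are hard. We therefore ask:
\begin{center}
\emph{What is the exact price of privacy for learning the score of a given distribution,\\ and can one estimator pay no more than this price for all distributions at once?}
\end{center}

\subsection{Our contributions}

Throughout, $\eps=\min(1,\alpha+\beta)$. All our constants are independent of $n$, $\alpha$ and $\beta$.

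\paragraph{An instance-optimal DP score estimator.}
For any $\gamma>0$, let $h_\rho(x)$ be the largest $r\le1$ such that the cube of half-width $r$ around $x$ has probability at most $\max\{(nr^{2\gamma+2})^{-1},(n\eps r^{\gamma+1})^{-1}\}$. We construct an $(\eps,0)$-DP estimator with risk
\[
O\Big(\int h_\rho(x)^{2\gamma}\rho(x)\dd x\Big)
\]
for every $\rho$ with a $\gamma$-H\"older score (Theorem~\ref{thm:upper}). It needs no information about the location or tails of $\rho$, or about the H\"older constant. We prove a matching lower bound for $(\alpha,\beta)$-DP estimators on a neighborhood of each such $\rho$ (Theorem~\ref{thm:lower}).

\paragraph{Exact minimax rates and two phase transitions.}
Theorem~\ref{thm:minimax} evaluates the worst case over sub-Gaussian distributions. In the setting of \citet{gao26}, it removes the factor $\log^2n$ from \eqref{eq:gao} and allows $\beta=0$, and the estimator runs in time $O(n)$. The same formula holds for all $\gamma<d+1$, but it is false for $\gamma\ge d+1$. There the privacy term becomes $(n\eps)^{-1}$ times a power of $\log(n\eps)$. For $\gamma>d+1$ this power depends on the sub-Gaussian parameter $\xi$ and the H\"older constant $L$: it is $d/2$ if $\xi^2L>3$, and $d-(\gamma+1)/2$ if $\xi^2L<3$.

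\paragraph{Application to diffusion models.}
\citet{gao26} also build an $(\alpha,\beta)$-DP diffusion model whose total variation error is optimal up to a factor $\log^{3/2}n$ for $\gamma\le1$. Theorem~\ref{thm:ddpm} removes this factor, under pure DP and for all $\gamma>0$.

\subsection{Other related works}

\paragraph{Differentially private estimation.}
To locate modes privately, \citet{ba26} estimate the score with higher-order kernels in regions where the density is bounded below. They find the exponents in \eqref{eq:gao} at higher smoothness. The saturation we describe comes from regions of low density, so it does not arise in their setting. Our notion of instance optimality, based on multiplicative neighborhoods, is the one \citet{feldman24} use for private density estimation in Wasserstein distance. Our estimator combines two familiar tools: noisy hierarchical counts with a geometric privacy budget \citep{cormode12}, and perturbation of the sufficient statistics of a least squares problem \citep[see][]{wang18}. Our lower bound uses the private testing and Assouad arguments of \citet{barber14} and \citet{acharya21}.

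\paragraph{Non-private score estimation.}
\citet{wibisono24} obtain the first term of \eqref{eq:gao}, up to logarithms, for $\gamma\le1$. Higher smoothness is treated by \citet{dou24} for densities bounded below on a compact support, and by \citet{bonis26} through penalized score matching. \citet{lewis25} give a locally adaptive estimator for univariate log-concave densities and find an elbow in the rate caused by the tails. Local versions of score matching appear in \citet{strahl18} and \citet{pinkse20}, and weights that vanish at a boundary go back to \citet{hyv07}.

\paragraph{Local rates in regression.}
Bandwidths defined by the mass of a small ball are used for regression with irregular design by \citet{gaiffas05} and \citet{shz22}. Our $h_\rho$ is an analogue of the spread function of the latter paper.

\subsection{Organization}

Section~\ref{sec:prelim} collects background. Section~\ref{sec:score} contains the estimator and the main theorems, Section~\ref{sec:dm} treats diffusion models, and Section~\ref{sec:disc} lists what remains open. The theorems are proved in the appendices.

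\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $B(x,r)=\{y:\|y-x\|_\infty\le r\}$. For a density $\rho$ and a set $A$, put $\rho(A)=\int_A\rho$. The projection onto the Euclidean ball of radius $t$ about the origin is $\Pi_t$. The letters $c,C$ denote positive constants that may change between lines. They depend only on $(d,\gamma,L)$, and also on $(\xi,M)$ or $(L_0,\eta)$ when these parameters occur in the statement. We write $f\asymp g$ if $cg\le f\le Cg$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Diffusion models}

For a distribution $\pi$, let $\mathsf P_t\pi$ be the law of $e^{-t}Y+\sqrt{1-e^{-2t}}\,W$, where $Y\sim\pi$ and $W\sim\mathsf N(0,I_d)$ are independent. Take times $0=t_0<\dots<t_K=T-\delta<T$ with gaps $\Delta_k=t_{k+1}-t_k$. The denoising diffusion probabilistic model (DDPM) driven by the scores of $\pi$ is
\begin{equation}\label{eq:ddpm}
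Y_{k+1}=e^{\Delta_k}Y_k+2(e^{\Delta_k}-1)\nabla\log(\mathsf P_{T-t_k}\pi)(Y_k)+\sqrt{e^{2\Delta_k}-1}\,W_k,
\end{equation}
where $Y_0,W_0,W_1,\dots$ are independent standard Gaussian vectors. We use the following bound only in Section~\ref{sec:dm}.

\begin{lem}[{\citealp[Theorem 2, with exact scores]{benton24}}]\label{lem:benton}
Suppose $T\ge1$, $m_2=\E_\pi\|Y\|^2<\infty$, and $\Delta_k\le\kappa\min(1,T-t_{k+1})$ for all $k$. Then, for a numerical constant $C_0$,
\[
\mathrm{KL}\big(\mathsf P_\delta\pi\,\|\,\mathrm{Law}(Y_K)\big)\le C_0\big(\kappa^2dK+\kappa dT+\kappa m_2+(d+m_2)e^{-2T}\big).
\]
\end{lem}

\subsection{Differential privacy}

\begin{defn}
Let $\alpha>0$ and $\beta\in[0,1]$. A mechanism $\mathsf M$ is $(\alpha,\beta)$-DP if $\P(\mathsf M(\cD)\in E)\le e^\alpha\P(\mathsf M(\cD')\in E)+\beta$ for all events $E$ and all datasets $\cD,\cD'\in(\R^d)^n$ that differ in one entry. We write $\cM_{\alpha,\beta}$ for the set of such mechanisms.
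\end{defn}

Adding independent Laplace noise of scale $\Delta/\eps$ to each coordinate of a statistic with $\ell_1$-sensitivity $\Delta$ is $(\eps,0)$-DP. Privacy parameters add under composition and are preserved by post-processing \citep{dwork06}. We apply the Laplace mechanism to countably many coordinates, of which only finitely many differ between neighboring datasets, and the usual likelihood ratio proof covers this case. The next standard lemma explains the role of $\eps=\min(1,\alpha+\beta)$.

\begin{lem}\label{lem:dp}
(a) Every $(\eps,0)$-DP mechanism is $(\alpha,\beta)$-DP.

(b) If $\mathsf M\in\cM_{\alpha,\beta}$, then its output laws under $\rho^{\otimes n}$ and $\rho'^{\otimes n}$ are at total variation distance at most
$\min\{\sqrt{n\chi^2(\rho'\|\rho)},\;n\eps\,\TV(\rho,\rho')\}$.
\end{lem}

\begin{proof}
Let $p,p'$ be the probabilities of an output event on neighboring datasets. For (a) we may assume $\eps>\alpha$. Then $p\le e^\eps p'$ gives $p-e^\alpha p'\le1-e^{\alpha-\eps}\le\beta$. In (b), the first bound follows from Pinsker's inequality and $\mathrm{KL}\le\chi^2$. For the second, $p'\ge e^{-\alpha}(p-\beta)\ge p-\alpha-\beta$, so changing $j$ entries moves the output law by at most $j\eps$. Now couple the samples so that they differ in $n\,\TV(\rho,\rho')$ entries on average.
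\end{proof}

\subsection{Dyadic cubes and local polynomials}

A \emph{dyadic cube of level} $j\ge0$ is a set $Q=2^{-j}(\nu+[0,1)^d)$ with $\nu\in\Z^d$. It has side $\ell_Q=2^{-j}$, center $c_Q$, and local coordinates $u_Q(x)=(x-c_Q)/\ell_Q$. Two dyadic cubes are either nested or disjoint.

Let $m=\lceil\gamma\rceil-1$, and let $\phi(u)\in\R^q$ list the $q=\binom{d+m}{d}$ monomials of degree at most $m$. Put $w(u)=\prod_{i=1}^d(1/4-u_i^2)$, which vanishes on the boundary of $[-1/2,1/2]^d$. On that cube, the entries of $w\phi\phi^\top$ are bounded by $1$, and those of the Jacobian $\nabla(w\phi)\in\R^{q\times d}$ are bounded by $2$.

\section{Differentially private score estimation}\label{sec:score}

\subsection{Problem setup}

We observe $X_1,\dots,X_n$ drawn independently from $\rho$, with $n\ge2$.

\begin{defn}[Distribution classes]
Let $\gamma,L>0$. The class $\cH_{L,\gamma}$ consists of the positive densities $\rho\in C^{m+1}(\R^d)$ whose score satisfies, in operator norm,
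\[
\|\nabla^ks(x)\|_{\rm op}\le L\quad(1\le k\le m),\qquad
\|\nabla^ms(x)-\nabla^ms(y)\|_{\rm op}\le L\|x-y\|^{\gamma-m}\quad(\|x-y\|\le1).
\]
For $\xi,M>0$, the class $\cP$ consists of the $\rho\in\cH_{L,\gamma}$ whose mean $\mu$ satisfies $\|\mu\|\le M$ and $\E_\rho e^{\langle v,X-\mu\rangle}\le e^{\xi^2\|v\|^2/2}$ for all $v\in\R^d$.
\end{defn}

For $\gamma\le1$, $\cP$ is exactly the class of \citet{gao26}, who show that it is empty when $\xi^2L<1$.

\begin{defn}[Local bandwidth and local rate]
Let $\tau(r)=\max\{(nr^{2\gamma+2})^{-1},\,(n\eps r^{\gamma+1})^{-1}\}$, and define
\[
h_\rho(x)=\max\{r\in(0,1]:\rho(B(x,r))\le\tau(r)\},\qquad
\rate(\rho)=\int h_\rho(x)^{2\gamma}\rho(x)\dd x .
\]
\end{defn}

Changing the score by $r^\gamma$ on a cube of side $r$ changes the density there by a relative amount of order $r^{\gamma+1}$. The threshold $\tau(r)$ is the mass that the cube needs for this change to be visible through both sampling noise and privacy noise.

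\subsection{DP score estimator based on local score matching}\label{sec:est}

We fit polynomials on the smallest cubes that carry enough mass and extrapolate from them. Let $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $J=\lceil(\log_2n)/(d+2\gamma+2)\rceil$.

\paragraph{Step I: Selecting cubes.}
For each dyadic cube $Q$ of level $0,\dots,J$, compute
\[
\hat p_Q=\frac1{n_1}\sum_{i\le n_1}\one\{X_i\in Q\}+\frac{4\zeta_Q}{n_1\eps\ell_Q},
\]
where the $\zeta_Q$ are independent standard Laplace variables. Call $Q$ \emph{flagged} if $\hat p_Q\ge\tau(\ell_Q)$. Let $\cA$ be the set of flagged cubes that contain no other flagged cube. The cubes in $\cA$ are disjoint, and every flagged cube contains one of them.

\paragraph{Step II: Noisy local score matching.}
For $Q\in\cA$, compute
\[
\hat G_Q=\frac1{n_2}\sum_{i>n_1:\,X_i\in Q}(w\phi\phi^\top)(u_Q(X_i))+Z_Q,\qquad
\hat H_Q=-\frac1{n_2}\sum_{i>n_1:\,X_i\in Q}\nabla(w\phi)(u_Q(X_i))+Z'_Q .
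\]
The entries of $Z_Q$ and $Z_Q'$ are independent Laplace variables of scale $2q(q+2d)/(n_2\eps)$. The matrix $\hat G_Q$ is almost surely invertible. Define a polynomial vector field on all of $\R^d$ by
\[
\hat s_Q(x)=\hat\Theta_Q^\top\phi(u_Q(x)),\qquad\hat\Theta_Q=\ell_Q^{-1}\hat G_Q^{-1}\hat H_Q .
\]

\paragraph{Step III: Extrapolation and clipping.}
Put $r_Q(x)=\max(\ell_Q,\|x-c_Q\|_\infty)$. If no $Q\in\cA$ has $r_Q(x)\le1$, set $\hat s(x)=0$. Otherwise let $Q=Q(x)$ minimize $r_Q(x)$ over $\cA$, with ties broken in a fixed order, and set
\[
\hat s(x)=\Pi_{r_Q(x)^{-2}}\big(\hat s_Q(x)\big).
\]

Two features of this construction prevent logarithmic losses. The noise in Step I grows like $\ell_Q^{-1}$, so the privacy cost is summable over levels, while the threshold $\tau(\ell_Q)$ grows faster still. And a point in a steep tail borrows the polynomial of a nearby heavy cube, so that each observation enters at most one fit.

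\subsection{DP minimax risk}

\begin{thm}[Upper bound for every distribution]\label{thm:upper}
Let $\gamma>0$. The estimator $\hat s$ is $(\eps,0)$-DP, and hence $(\alpha,\beta)$-DP. For every $L>0$, $\rho\in\cH_{L,\gamma}$ and $x\in\R^d$,
\begin{equation}\label{eq:pointwise}
\E\|\hat s(x)-s(x)\|^2\le C\,h_\rho(x)^{2\gamma}\big(1+h_\rho(x)\|s(x)\|\big)^{8(d+m)} .
\end{equation}
Moreover,
\begin{equation}\label{eq:upper}
\E\,R(\hat s,\rho)\le C\,\rate(\rho).
\end{equation}
The constant $C$ depends only on $(d,\gamma,L)$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For $\eta\in(0,1]$, define the neighborhood $\cN_\eta(\rho)=\{\rho'\in\cH_{L,\gamma}:e^{-\eta}\rho\le\rho'\le e^\eta\rho\}$.

\begin{thm}[Lower bound near every distribution]\label{thm:lower}
Let $\gamma>0$, $0<L_0<L$ and $\eta\in(0,1]$. For every $\rho\in\cH_{L_0,\gamma}$, $\alpha>0$ and $\beta\in[0,1]$,
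\[
c\,\rate(\rho)\le\inf_{\tilde s\in\cM_{\alpha,\beta}}\ \sup_{\rho'\in\cN_\eta(\rho)}\E_{\rho'}R(\tilde s,\rho')
\le\sup_{\rho'\in\cN_\eta(\rho)}\E_{\rho'}R(\hat s,\rho')\le C\,\rate(\rho),
\]
where $c$ and $C$ depend only on $(d,\gamma,L_0,L,\eta)$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

So $\hat s$ is within a constant factor of the best private estimator that is told the density up to a factor $e^{\pm\eta}$ at every point. We next take the worst case over the sub-Gaussian class.

\begin{thm}[Exact minimax rates]\label{thm:minimax}
Let $\gamma,M>0$ and $\xi^2L>1$. If $\gamma>d+1$, assume also that $\xi^2L\ne3$. For all $n$, $\alpha>0$ and $\beta\in[0,1]$ with $n\eps\ge2$,
\[
\inf_{\tilde s\in\cM_{\alpha,\beta}}\ \sup_{\rho\in\cP}\E_\rho R(\tilde s,\rho)\asymp n^{-2\gamma/(d+2\gamma+2)}+\psi(n\eps),
\]
where
\[
\psi(t)=\begin{cases}
t^{-2\gamma/(d+\gamma+1)}&\text{if }\gamma<d+1,\\
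t^{-1}(\log t)^{d/2}&\text{if }\gamma=d+1,\text{ or if }\gamma>d+1\text{ and }\xi^2L>3,\\
t^{-1}(\log t)^{d-(\gamma+1)/2}&\text{if }\gamma>d+1\text{ and }\xi^2L<3.
\end{cases}
\]
The rate is attained by $\hat s$. In the excluded case, the upper bound holds with the second formula for $\psi$, and the lower bound with the third.
\end{thm}

\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

Both transitions have a short explanation. Where the score is moderate, privacy contributes $\rho\,(n\eps\rho)^{-b}$ to the integrand of $\rate$, with $b=2\gamma/(d+\gamma+1)$. If $b<1$, the bulk of the distribution dominates the integral. If $b>1$, the dominant part is the region where $\rho$ is close to $1/(n\eps)$, at distance of order $\sqrt{\log(n\eps)}$ from the mean. When $\xi^2L>3$ the density can be flat on a thick annulus at that distance. When $\xi^2L<3$ it must fall steeply there, so the region is a thin shell.

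\begin{rem}[Running time]\label{rem:time}
Let $\Lambda=\lceil\log n\rceil$ and $\Omega=[-\Lambda,\Lambda)^d$. The private estimator $\hat s\one_\Omega$ involves only the cubes in $[-\Lambda-1,\Lambda+1)^d$, and there are $O(\Lambda^dn^{d/(d+2\gamma+2)})=o(n)$ of them. It is computed in $O(n)$ real-arithmetic operations, for fixed $(d,\gamma)$: bin the data at level $J$, make two passes through the tree of cubes, and solve one $q\times q$ system per cube of $\cA$. For $\rho\in\cP$, Lemma~\ref{lem:average} shows that the truncation adds at most $(\E\|s(X)\|^4\rho(\Omega^c))^{1/2}\le C/n$ to the risk. Thus $\hat s\one_\Omega$ also attains the rates of Theorem~\ref{thm:minimax}.
\end{rem}

\begin{rem}[Heavy tails]
The Student density $\rho\propto(1+\|x\|^2)^{-(d+\nu)/2}$, $\nu>0$, has a bounded score with bounded derivatives. Put $\theta=\nu/(d+\nu)$. Lemma~\ref{lem:band}(b) and integration in polar coordinates give
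\[
\rate(\rho)\asymp n^{-\min\{\theta,\,2\gamma/(d+2\gamma+2)\}}+(n\eps)^{-\min\{\theta,\,2\gamma/(d+\gamma+1)\}}\qquad(n\eps\ge2),
\]
except that a term gains a factor $\log n$, respectively $\log(n\eps)$, when its two exponents coincide. The same estimator $\hat s$ attains these rates.
\end{rem}

\section{Application to diffusion models}\label{sec:dm}

We follow the plan of \citet{gao26}: tilt a private histogram by the private score, and run the DDPM of the resulting density. We make two changes. The bins widen away from the origin, and the tilt integrates $\hat s$ along segments in order to use higher smoothness. Assume $n\eps\ge2$, and let
\[
h_n=\max\big(n^{-1/(d+2\gamma+2)},(n\eps)^{-1/(d+\gamma+1)}\big),\qquad\Lambda=\lceil\log(1/h_n)\rceil,\qquad\Omega=[-\Lambda,\Lambda)^d .
\]

\paragraph{Step I: DP histogram.}
Divide each unit cube $\nu+[0,1)^d\subset\Omega$, $\nu\in\Z^d$, into $\lceil h_n^{-1}(1+\|\nu\|)^{-2}\rceil^d$ equal cubic bins. For each bin $A$, let $\tilde p_A$ be its empirical frequency plus Laplace noise of scale $4/(n\eps)$. Let $(\bar p_A)$ be the probability vector proportional to $(\max(\tilde p_A,0))$, or the uniform vector if all these entries vanish.

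\paragraph{Step II: Score-based refinement.}
Compute $\hat s$ with $\eps/2$ in place of $\eps$. For $x$ in a bin $A$ with center $c_A$, set
\[
\hat V(x)=\Pi_1\Big(\int_0^1\langle\hat s(c_A+t(x-c_A)),x-c_A\rangle\dd t\Big),\qquad
\hat\rho(x)=\bar p_A\,\frac{e^{\hat V(x)}}{\int_Ae^{\hat V}},
\]
and let $\hat\rho=0$ outside $\Omega$.

\paragraph{Step III: Reverse process.}
Run \eqref{eq:ddpm} with $\pi=\hat\rho$, $\delta=h_n^{2\gamma+2}$, $T=1+\log(1/\delta)$ and $K=\lceil\delta^{-4}\rceil$ equal steps. Let $\hat\rho_1$ be the law of $Y_K$ given $\hat\rho$.

\begin{thm}\label{thm:ddpm}
Let $\gamma,M>0$, $\xi^2L>1$ and $n\eps\ge2$. The diffusion model above is $(\eps,0)$-DP, and
\[
\sup_{\rho\in\cP}\E\,\TV(\hat\rho_1,\rho)\asymp\inf_{\tilde\rho\in\cM_{\alpha,\beta}}\ \sup_{\rho\in\cP}\E\,\TV(\tilde\rho,\rho)\asymp h_n^{\gamma+1}.
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:ddpm}.
\end{proof}

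The exponent $(\gamma+1)/(d+\gamma+1)$ of $n\eps$ stays below one, so sampling has no transition at $\gamma=d+1$. Theorem~\ref{thm:ddpm} is a statistical statement. We have not optimized $K$, and we do not bound the cost of the integrals that define the intermediate scores.

\section{Discussion}\label{sec:disc}

The functional $\rate(\rho)$ describes private score estimation up to constants at each distribution with a H\"older score. Two questions remain. Our estimator adapts to the location, the tails and the H\"older constant, but it uses $\gamma$, and we do not know whether \eqref{eq:upper} can hold for all $\gamma$ simultaneously. We have also not determined the power of the logarithm in Theorem~\ref{thm:minimax} when $\gamma>d+1$ and $\xi^2L=3$.

\appendix

\section{Properties of the score function and the local bandwidth}

Throughout the appendices we write
\[
N=n\eps,\qquad D=d+\gamma+1,\qquad a=\frac{2\gamma}{d+2\gamma+2},\qquad b=\frac{2\gamma}{D},\qquad k_0=2(d+m).
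\]
In the first three lemmas, $\rho\in\cH_{L,\gamma}$.

\begin{lem}\label{lem:local}
Let $\|y-x\|_\infty\le1$, let $0<r\le1$, and let $T_x$ be the Taylor polynomial of $s$ of degree $m$ at $x$. Then:
\begin{enumerate}
\item[(a)] $\|s(y)-s(x)\|\le C$ and $\|s(y)-T_x(y)\|\le C\|y-x\|_\infty^\gamma$;
\item[(b)] $\rho(y)\asymp\rho(x)e^{\langle s(x),y-x\rangle}$;
\item[(c)] $c\rho(x)r^de^{r\|s(x)\|/2}\le\rho(B(x,r))\le C\rho(x)r^de^{\sqrt d\,r\|s(x)\|}$. In particular, $\rho\le C$.
\end{enumerate}
\end{lem}

\begin{proof}
Cutting a segment into $\lceil\sqrt d\rceil$ pieces extends the H\"older condition to $\|y-x\|_\infty\le1$, with constant $C$. Part (a) then follows from Taylor's theorem and the derivative bounds. Integrating the first bound of (a) along the segment from $x$ to $y$ gives (b), which implies the upper bound in (c). For the lower bound, keep only those $y\in B(x,r)$ with $\operatorname{sign}(s_i(x))(y_i-x_i)\ge r/2$ for all $i$, where $\operatorname{sign}(0)=1$. They form a set of volume $r^d$ on which $\langle s(x),y-x\rangle\ge r\|s(x)\|/2$. Taking $r=1$ gives $\rho\le C$.
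\end{proof}

Since $\tau$ is continuous and strictly decreasing, with $\tau(0+)=\infty$, the bandwidth $h=h_\rho$ is well defined and
\begin{equation}\label{eq:balance}
\rho(B(x,h(x)))\le\tau(h(x)),\qquad\text{with equality if }h(x)<1 .
\end{equation}
We also use repeatedly that $\tau(r)\ge(r'/r)\tau(r')$ for $r\le r'$.

\begin{lem}\label{lem:band}
Let $\bar h(x)=\max\{(n\rho(x))^{-1/(d+2\gamma+2)},(N\rho(x))^{-1/D}\}$. Then:
\begin{enumerate}
\item[(a)] $|h(x)-h(y)|\le\|x-y\|_\infty$;
\item[(b)] $c\min\{(1+\|s(x)\|)^{-1},\bar h(x)\}\le h(x)\le C\min\{1,\bar h(x)\}$;
\item[(c)] $h(x)\ge c\,2^{-J}$.
\end{enumerate}
\end{lem}

\begin{proof}
If $r=h(x)-\|x-y\|_\infty>0$, then $B(y,r)\subset B(x,h(x))$ has mass at most $\tau(h(x))\le\tau(r)$. So $h(y)\ge r$, which proves (a). By \eqref{eq:balance} and Lemma~\ref{lem:local}(c), $c\rho(x)h(x)^d\le\tau(h(x))$, which gives the upper bound in (b). If $r$ is the left side of (b) with $c$ small, then $\rho(B(x,r))\le C\rho(x)r^d\le\tau(r)$, so $h(x)\ge r$. Similarly, $\rho\le C$ gives $\rho(B(x,r))\le\tau(r)$ for $r=cn^{-1/(d+2\gamma+2)}$, which proves (c).
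\end{proof}

The next lemma shows that large scores cost only a constant on average. The reason is that a point with a large score lies next to a region of much larger mass.

\begin{lem}\label{lem:average}
If $g:\R^d\to(0,1]$ is $1$-Lipschitz for $\|\cdot\|_\infty$, then
\[
\int g^{2\gamma}e^{g\|s\|/4}\rho\le C\int g^{2\gamma}\rho .
\]
In particular $\E_\rho e^{\|s(X)\|/4}\le C$, and $\|s(x)\|\le C(1+\|x\|)$ when $\rho\in\cP$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:local}(c) with $r=g(x)/2$, the left side is at most
\[
C\iint g(x)^{2\gamma-d}\,\one\{\|x-y\|_\infty\le g(x)/2\}\,\rho(y)\dd y\dd x .
\]
On the domain of integration, $g(x)/2\le g(y)\le3g(x)/2$, and so $\|x-y\|_\infty\le g(y)$. The integral over $x$ is therefore at most $Cg(y)^{2\gamma}\rho(y)$. This proves the inequality, and $g\equiv1$ gives the exponential moment. Finally, chaining Lemma~\ref{lem:local}(a) gives $\|s(x)\|\le\|s(y)\|+C(1+\|x-y\|)$. Average this over $y\sim\rho$.
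\end{proof}

The last lemma keeps our lower bound constructions inside $\cP$.

\begin{lem}\label{lem:subg}
Let $0<\sigma<\sigma_1<\xi$, let $\varphi$ be the density of $\mathsf N(0,\sigma^2I_d)$, and put $\omega(x)=(1+\|x\|^2)e^{\|x\|^2/(2\sigma_1^2)}$. If $\rho\in\cH_{L,\gamma}$ and
\[
\Delta:=\int|\rho-\varphi|\,\omega\le\min\Big\{M,\frac{\xi^2-\sigma_1^2}{1+2\sigma_1}\Big\},
\]
then $\rho\in\cP$.
\end{lem}

\begin{proof}
The mean satisfies $\|\mu\|\le\Delta\le M$. Fix $v$, and put $t=\langle v,\mu\rangle$ and $A=\sigma_1^2\|v\|^2/2$. The inequalities $0\le e^z-1-z\le z^2e^{|z|}/2$ and $|\langle v,x\rangle|\le A+\|x\|^2/(2\sigma_1^2)$ give
\[
\E_\rho e^{\langle v,X\rangle}=e^{\sigma^2\|v\|^2/2}+t+\int\big(e^{\langle v,x\rangle}-1-\langle v,x\rangle\big)(\rho-\varphi)\le e^A+t+\tfrac12\Delta\|v\|^2e^A .
\]
On the other hand, $e^z\ge1+z$ gives
\[
e^{t+\xi^2\|v\|^2/2}\ge e^A+t+t(e^A-1)+\tfrac12(\xi^2-\sigma_1^2)\|v\|^2e^A .
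\]
Since $1-e^{-A}\le\sqrt A$, we have $|t|(e^A-1)\le\Delta\sigma_1\|v\|^2e^A$. The assumption on $\Delta$ now yields $\E_\rho e^{\langle v,X\rangle}\le e^{t+\xi^2\|v\|^2/2}$.
\end{proof}

\section{Proofs for differentially private score estimation}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsubsection*{Privacy}
The frequencies of the cubes of level $j$ have $\ell_1$-sensitivity $2/n_1$, so releasing them in Step I costs $\eps2^{-j-1}$. The total over all levels is at most $\eps$. If two neighboring datasets differ in the first half, the remaining steps are post-processing.

If they differ in the second half, Step I has the same law for both, and we condition on its output. The cubes of $\cA$ are disjoint, so one observation contributes to at most one pair $(\hat G_Q,\hat H_Q)$, with $\ell_1$-norm at most $(q^2+2qd)/n_2$. The sensitivity is thus at most $2q(q+2d)/n_2$, and Step II is $(\eps,0)$-DP. Lemma~\ref{lem:dp}(a) gives $(\alpha,\beta)$-DP.

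\subsubsection*{Accuracy on a single cube}

\begin{lem}\label{lem:flag}
Let $Q$ have level at most $J$ and side $\ell$. If $\rho(Q)\le\tau(\ell)/2$, then $Q$ is flagged with probability at most $2e^{-c\ell^{-\gamma}}$. If $\rho(Q)\ge2\tau(\ell)$, the same bound holds for the probability that $Q$ is not flagged.
\end{lem}

\begin{proof}
Note that $n_1\ge n/3$. By the Chernoff bounds, the empirical frequency is below $3\tau(\ell)/4$ in the first case and above $3\tau(\ell)/2$ in the second, except with probability $e^{-cn\tau(\ell)}\le e^{-c\ell^{-2\gamma-2}}$. The noise exceeds $\tau(\ell)/4$ in absolute value with probability $e^{-n_1\eps\ell\tau(\ell)/16}\le e^{-\ell^{-\gamma}/48}$.
\end{proof}

For any fixed dyadic cube $Q$, define $\hat G_Q$, $\hat H_Q$ and $\hat s_Q$ by the formulas of Step II. These are independent of Step I. Since $w$ vanishes on the boundary, integration by parts gives
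\begin{equation}\label{eq:pop}
G_Q:=\E\hat G_Q=\int_Q(w\phi\phi^\top)(u_Q(y))\rho(y)\dd y,\qquad
H_Q:=\E\hat H_Q=\ell_Q\int_Q(w\phi)(u_Q(y))\,s(y)^\top\rho(y)\dd y .
\end{equation}
The density can vary over $Q$ by a factor exponential in $\ell_Q\|s(c_Q)\|$. Nevertheless, $G_Q$ degenerates only polynomially.

\begin{lem}\label{lem:gram}
We have $\lambda_{\min}(G_Q)\ge c\,\rho(Q)\,(1+\ell_Q\|s(c_Q)\|)^{-k_0}$.
\end{lem}

\begin{proof}
Put $\ell=\ell_Q$, $t=\ell s(c_Q)$ and $\delta=1/(4+4\|t\|)$. By Lemma~\ref{lem:local}(b), $\rho(c_Q+\ell u)\asymp\rho(c_Q)e^{\langle t,u\rangle}$ for $u\in[-1/2,1/2]^d$. Hence $\rho(Q)\le C\ell^d\rho(c_Q)e^{\|t\|_1/2}$.

Let $E$ be the cube of all $u$ with $\operatorname{sign}(t_i)u_i\in[1/2-2\delta,1/2-\delta]$ for each $i$. On $E$ we have $w\ge(\delta/2)^d$ and $\langle t,u\rangle\ge\|t\|_1/2-\sqrt d/2$. So for a unit vector $v\in\R^q$ and $f=v^\top\phi$,
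\[
v^\top G_Qv\ge c\,\rho(Q)\,\delta^d\int_Ef^2 .
\]
Write $f(u)=\tilde v^\top\phi((u-u_0)/\delta)$, where $u_0$ is the center of $E$. Expanding the monomials shows that $1=\|v\|\le C\delta^{-m}\|\tilde v\|$. By equivalence of norms on polynomials of degree at most $m$, $\int_Ef^2\ge c\delta^d\|\tilde v\|^2\ge c\delta^{d+2m}$. The lemma follows.
\end{proof}

\begin{lem}\label{lem:fit}
Suppose $\rho(Q)\ge\tau(\ell_Q)/2$ and $r=r_Q(x)\le1$. Then
\[
\E\big\|\Pi_{r^{-2}}(\hat s_Q(x))-s(x)\big\|^2\le Cr^{2\gamma}(1+r\|s(x)\|)^{4k_0}.
\]
\end{lem}

\begin{proof}
We drop the subscript $Q$ from $\ell_Q$ and the matrices, and put $S=1+r\|s(x)\|$. If $\|s(x)\|>r^{-2}$, then $1/r<S$, and the error is at most $2\|s(x)\|\le2S/r\le2r^\gamma S^{\gamma+2}$. This suffices because $2\gamma+4\le4k_0$. From now on assume $\|s(x)\|\le r^{-2}$. Then clipping does not increase the error, and the clipped error is always at most $2r^{-2}$.

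Let $\Delta=(\|\hat G-G\|+\|\hat H-H\|)/\rho(Q)$. Each entry of $\hat G$ and $\hat H$ is a Laplace variable of scale at most $C/N$, plus an average of $n_2$ independent variables bounded by $2\cdot\one\{X_i\in Q\}$. Expanding the fourth moments and using $\rho(Q)\ge\tau(\ell)/2$, we get
\begin{equation}\label{eq:fourth}
\E\Delta^4\le C\big\{(n\rho(Q))^{-2}+(n\rho(Q))^{-3}+(N\rho(Q))^{-4}\big\}\le C\ell^{4\gamma+4}.
\end{equation}
By Lemma~\ref{lem:local}(a), $1+\ell\|s(c_Q)\|\le CS$. So Lemma~\ref{lem:gram} gives $\lambda_{\min}(G)\ge2c_1\rho(Q)S^{-k_0}$ for a constant $c_1>0$. On the event $\mathcal E=\{\Delta\le c_1S^{-k_0}\}$, the least singular value of $\hat G$ is at least $c_1\rho(Q)S^{-k_0}$.

Define $\Theta$ by $T_{c_Q}(y)=\Theta^\top\phi(u_Q(y))$. Then $\ell\|\Theta\|\le CS$. By \eqref{eq:pop} and Lemma~\ref{lem:local}(a), $\|H-\ell G\Theta\|\le C\ell^{\gamma+1}\rho(Q)$. Since $\ell(\hat\Theta-\Theta)=\hat G^{-1}(\hat H-\ell\hat G\Theta)$, on $\mathcal E$ we have
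\[
\|\hat\Theta-\Theta\|\le CS^{k_0+1}(\ell^\gamma+\Delta/\ell).
\]
Next, $\|\phi(u_Q(x))\|\le C(r/\ell)^m\le C(r/\ell)^\gamma$ and $\|T_{c_Q}(x)-s(x)\|\le Cr^\gamma$. Together with \eqref{eq:fourth}, these bounds give
\[
\E\big[\|\hat s_Q(x)-s(x)\|^2\one_{\mathcal E}\big]\le Cr^{2\gamma}S^{2k_0+2}.
\]
By Markov's inequality and \eqref{eq:fourth}, $\P(\mathcal E^c)\le CS^{4k_0}r^{4\gamma+4}$. So $\mathcal E^c$ contributes at most $4r^{-4}\P(\mathcal E^c)\le Cr^{2\gamma}S^{4k_0}$. As $2k_0+2\le4k_0$, the proof is complete.
\end{proof}

\subsubsection*{The pointwise bound}
Fix $x$, and write $h=h_\rho(x)$ and $S=1+h\|s(x)\|$. Let $\ell_*$ be the smallest power of two that is at least $\max(2^{d+1}h,2^{-J})$. By Lemma~\ref{lem:band}(c), there is a constant $C_*\ge1$ with $\ell_*+h\le C_*h$. Let $\mathcal F$ be the event that no $Q\in\cA$ has $r_Q(x)\le\min(1,C_*h)$. We claim that
\begin{equation}\label{eq:fail}
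\P(\mathcal F)\le Ce^{-ch^{-\gamma}} .
\end{equation}
This is trivial if $C_*h>1$. Otherwise $h<1$ and $2^{-J}\le\ell_*\le1$. The cube $B(x,h)$ has mass $\tau(h)$ by \eqref{eq:balance}, and it meets at most $2^d$ dyadic cubes of side $\ell_*$. One of them, $Q_*$, therefore satisfies
\[
\rho(Q_*)\ge2^{-d}\tau(h)\ge2^{-d}(\ell_*/h)\tau(\ell_*)\ge2\tau(\ell_*).
\]
If $Q_*$ is flagged, it contains some $Q\in\cA$, and $r_Q(x)\le\ell_*+h\le C_*h$. So Lemma~\ref{lem:flag} gives \eqref{eq:fail}.

We now split $\E\|\hat s(x)-s(x)\|^2$ into three parts.
\begin{enumerate}
\item On $\mathcal F$ we have $\|\hat s(x)\|\le h^{-2}$, so the squared error is at most $4h^{-4}S^2$. By \eqref{eq:fail}, this part is at most $Ch^{2\gamma}S^2$.
\item Suppose $\mathcal F$ does not occur and $Q=Q(x)$ has $\rho(Q)\ge\tau(\ell_Q)/2$. Condition on Step I and apply Lemma~\ref{lem:fit} with $r\le C_*h$. This part is at most $Ch^{2\gamma}S^{4k_0}$.
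\item Suppose $\mathcal F$ does not occur and $Q=Q(x)$ has side $\ell$ and $\rho(Q)<\tau(\ell)/2$. Then $\ell\le C_*h$, and the squared error is at most $2\ell^{-4}+2\|s(x)\|^2\le C\ell^{-4}S^2$. At most $C\ell^{-d}$ cubes of side $\ell$ have $r_Q(x)\le1$. By Lemma~\ref{lem:flag}, this part is at most
\[
CS^2\sum_\ell\ell^{-d-4}e^{-c\ell^{-\gamma}}\le CS^2\sum_\ell\ell^{2\gamma}\le Ch^{2\gamma}S^2,
\]
where the sums run over powers of two $\ell\le\min(1,C_*h)$.
\end{enumerate}
This proves \eqref{eq:pointwise}. Since $(1+z)^{4k_0}\le Ce^{z/4}$ for $z\ge0$, the bound \eqref{eq:upper} follows from Lemma~\ref{lem:average} with $g=h_\rho$, which is $1$-Lipschitz by Lemma~\ref{lem:band}(a). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\rho'\in\cN_\eta(\rho)$ and $r=h_{\rho'}(x)$. Then $\rho(B(x,e^{-\eta}r))\le e^\eta\tau(r)\le\tau(e^{-\eta}r)$, so $h_{\rho'}\le e^\eta h_\rho$. The upper bound thus follows from Theorem~\ref{thm:upper}. For the lower bound, write $h=h_\rho$.

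\paragraph{A partition adapted to $\rho$.}
Because $c2^{-J}\le h\le1$, the maximal dyadic cubes with $4\ell_Q\le h(c_Q)$ partition $\R^d$. The parent of such a cube violates the condition, and its center is at $\ell_\infty$-distance $\ell_Q/2$ from $c_Q$. So $h(c_Q)<8.5\,\ell_Q$ by Lemma~\ref{lem:band}(a). On the open window $W_Q=\{y:\|y-c_Q\|_\infty<\ell_Q\}$ we therefore have
\begin{equation}\label{eq:whitney}
3\ell_Q\le h(y)\le10\ell_Q .
\end{equation}
Also $W_Q\subset B(c_Q,h(c_Q))$, so \eqref{eq:balance} gives $\rho(W_Q)\le\tau(\ell_Q)$.

Color the cube $2^{-j}(\nu+[0,1)^d)$ by the parities of $j,\nu_1,\dots,\nu_d$. If two windows meet, then by \eqref{eq:whitney} the levels differ by at most one. Distinct cubes of the same level and color have disjoint windows. Hence the windows of any one color are pairwise disjoint. By \eqref{eq:whitney}, $\rate(\rho)\le\sum_Q(10\ell_Q)^{2\gamma}\rho(Q)$. Choosing the best color and then a finite subfamily, we obtain cubes $Q_1,\dots,Q_I$, with sides $\ell_i\le1$ and disjoint windows $W_i$, such that
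\begin{equation}\label{eq:family}
\rho(W_i)\le\tau(\ell_i),\qquad\sum_i\ell_i^{2\gamma}\rho(Q_i)\ge c\,\rate(\rho).
\end{equation}

\paragraph{Distribution construction.}
Fix $g\in C_c^\infty((-1,1)^d)$ with $|g|\le1$ and $g(u)=u_1$ on $[-1/2,1/2]^d$. For a small constant $\lambda\in(0,\eta/4]$ and $\vartheta\in\{0,1\}^I$, let
\[
v_i(x)=\lambda\ell_i^{\gamma+1}g(u_{Q_i}(x)),\qquad\rho_\vartheta\propto\rho\exp\Big(\sum_i\vartheta_iv_i\Big).
\]
Then $|\log(\rho_\vartheta/\rho)|\le2\lambda\le\eta$. By scaling, the derivatives of $\nabla v_i$ up to order $m$ are bounded by $C\lambda$, and those of order $m$ are $(\gamma-m)$-H\"older on $\R^d$ with constant $C\lambda$. Any two points lie in at most two windows, so the sum $\sum_i\vartheta_i\nabla v_i$ obeys the same bounds with $2C\lambda$. If $2C\lambda\le L-L_0$, then every $\rho_\vartheta$ belongs to $\cN_\eta(\rho)$.

\paragraph{Indistinguishability.}
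Let $\vartheta$ and $\vartheta'$ differ only in that $\vartheta_i=0$ and $\vartheta'_i=1$. Put $f=e^{v_i}-1$, so that $|f|\le2\lambda\ell_i^{\gamma+1}\one_{W_i}\le1/2$ and
\[
\frac{\rho_{\vartheta'}}{\rho_\vartheta}-1=\frac{f-\E_\vartheta f}{1+\E_\vartheta f}.
\]
Consequently,
\[
\chi^2(\rho_{\vartheta'}\|\rho_\vartheta)\le C\lambda^2\ell_i^{2\gamma+2}\rho(W_i),\qquad
\TV(\rho_{\vartheta'},\rho_\vartheta)\le C\lambda\ell_i^{\gamma+1}\rho(W_i).
\]
Since $\rho(W_i)\le\tau(\ell_i)$, at least one of $n\ell_i^{2\gamma+2}\rho(W_i)$ and $N\ell_i^{\gamma+1}\rho(W_i)$ is at most one. By Lemma~\ref{lem:dp}(b), the two output laws of any $(\alpha,\beta)$-DP mechanism are within $C\lambda$ in total variation. We take $\lambda$ small enough that this is at most $1/2$.

\paragraph{Assouad's argument.}
On $Q_i$ the score of $\rho_\vartheta$ is $s+\vartheta_i\lambda\ell_i^\gamma e_1$. For $\tilde s\in\cM_{\alpha,\beta}$ and $z\in\{0,1\}$, let $A_{i,z}=\int_{Q_i}\|\tilde s-s-z\lambda\ell_i^\gamma e_1\|^2\rho$. Then
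\[
R(\tilde s,\rho_\vartheta)\ge e^{-1}\sum_iA_{i,\vartheta_i},\qquad A_{i,0}+A_{i,1}\ge\tfrac12\lambda^2\ell_i^{2\gamma}\rho(Q_i).
\]
For $\vartheta,\vartheta'$ as above, it follows that $\E_\vartheta A_{i,0}+\E_{\vartheta'}A_{i,1}\ge\frac14\lambda^2\ell_i^{2\gamma}\rho(Q_i)$. Averaging over $\vartheta$ and using \eqref{eq:family},
\[
\max_\vartheta\E_\vartheta R(\tilde s,\rho_\vartheta)\ge\frac{\lambda^2}{8e}\sum_i\ell_i^{2\gamma}\rho(Q_i)\ge c\,\rate(\rho).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\paragraph{General upper bound.}
Let $\rho\in\cP$ and $I_p(t)=\int\rho\min\{1,(t\rho)^{-p}\}$. By Lemma~\ref{lem:band}(b), $\rate(\rho)\le C(I_a(n)+I_b(N))$. For fixed $p\in(0,1)$ and $j\ge0$, H\"older's inequality and $\E_\rho e^{\|X\|}\le C$ give
\begin{equation}\label{eq:holder}
\int(1+\|x\|)^j\rho^{1-p}\le\Big(\int e^{\|x\|}\rho\Big)^{1-p}\Big(\int(1+\|x\|)^{j/p}e^{-(1-p)\|x\|/p}\Big)^p\le C .
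\end{equation}
So $I_p(t)\le Ct^{-p}$ for $p<1$. For $p\ge1$ and $t\ge2$, we split the integral at radius $C\sqrt{\log t}$ and use the sub-Gaussian tail to get
\[
I_p(t)\le\int\min(\rho,1/t)\le Ct^{-1}(\log t)^{d/2}.
\]
We always have $a<1$, and $b<1$ exactly when $\gamma<d+1$. By Theorem~\ref{thm:upper}, this proves every upper bound except the one for the third formula.

\paragraph{Upper bound when $\gamma>d+1$ and $\xi^2L<3$.}
Since $\rate$ is translation invariant, we may assume $\mu=0$. Let $U=-\log\rho$, whose gradient is $L$-Lipschitz. We have $U\ge-C$ by Lemma~\ref{lem:local}(c), and $\|\nabla U(x)\|\le C(1+\|x\|)$ by Lemma~\ref{lem:average}. The Euclidean ball of radius $\xi\sqrt{2d}$ has mass at least $1/2$, so also $U(0)\le C$ and $U(x)\le C(1+\|x\|^2)$.

We first show that the score grows linearly. Integrate $\nabla U$ from $0$ to $x$, comparing it with $\nabla U(0)$ on the first half of the segment and with $\nabla U(x)$ on the second half. This gives
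\begin{equation}\label{eq:Uup}
U(x)\le\tfrac12\langle\nabla U(x),x\rangle+\tfrac14L\|x\|^2+C(1+\|x\|).
\end{equation}
Next, $U(x+z)\le U(x)+\langle\nabla U(x),z\rangle+L\|z\|^2/2$ for all $z$. A Gaussian integral then yields, for every $v$,
\[
e^{\xi^2\|v\|^2/2}\ge\int e^{\langle v,y\rangle-U(y)}\dd y\ge(2\pi/L)^{d/2}\exp\Big(\langle v,x\rangle-U(x)+\frac{\|v-\nabla U(x)\|^2}{2L}\Big).
\]
Take $v=Lx/2$ and discard the term $\|\nabla U(x)\|^2$. We get
\[
U(x)\ge\tfrac18L(5-\xi^2L)\|x\|^2-\tfrac12\langle\nabla U(x),x\rangle-C .
\]
Comparing this with \eqref{eq:Uup},
\[
\langle\nabla U(x),x\rangle\ge\tfrac18L(3-\xi^2L)\|x\|^2-C(1+\|x\|).
\]
Write $r=\|x\|$. There is thus a constant $r_0\ge1$ such that
\begin{equation}\label{eq:radial}
\|s(x)\|\ge\partial_rU(x)\ge cr\qquad\text{and}\qquad U(x)\asymp r^2\qquad\text{for }r\ge r_0 .
\end{equation}

By \eqref{eq:balance} and Lemma~\ref{lem:local}(c), each $x$ satisfies at least one of
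\[
n\rho h^{d+2\gamma+2}\le C,\qquad\qquad N\rho h^De^{h\|s\|/2}\le C .
\]
Points of the first kind contribute at most $Cn^{-a}$ to $\rate(\rho)$, by \eqref{eq:holder}. Points of the second kind with $r\le r_0$ have $\rho\ge c$. They contribute at most $CN^{-b}\le C\psi(N)$, because $b>1$.

For the remaining points, put $t=U+D\log r-\log N$, so that $e^{-t}=N\rho r^{-D}$. By \eqref{eq:radial}, $(hr)^De^{chr}\le Ce^t$. This implies $(hr)^{2\gamma}\le Ce^{bt}$. Since $4\gamma\ge D$, it also implies $(hr)^{4\gamma}\le Ce^t$. Therefore
\[
h^{2\gamma}\rho=N^{-1}r^{D-2\gamma}(hr)^{2\gamma}e^{-t}\le CN^{-1}r^{D-2\gamma}\min\big(e^{(b-1)t},e^{-t/2}\big)\le CN^{-1}r^{D-2\gamma}e^{-c|t|}.
\]
Along each ray, \eqref{eq:radial} gives $\partial_rt\ge cr$ and $r^2\asymp t+\log N$ for $r\ge r_0$. Changing variables from $r$ to $t$, and noting that $D-2\gamma+d-2=2d-1-\gamma$,
\[
\int_{r_0}^\infty r^{D-2\gamma}e^{-c|t|}r^{d-1}\dd r\le C\int r(t)^{2d-1-\gamma}e^{-c|t|}\dd t .
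\]
Where $|t|\le\frac12\log N$, we have $r^2\asymp\log N$. Elsewhere $1\le r^2\le C|t|$, and that part of the integral is at most $CN^{-c}$. So the integral is at most $C(\log N)^{d-(\gamma+1)/2}$. Integrating over directions proves the upper bound.

\paragraph{Lower bounds near a Gaussian.}
Choose $L_0\in(\xi^{-2},L)$, $\sigma=L_0^{-1/2}$ and $\sigma_1\in(\sigma,\xi)$. The density $\varphi$ of $\mathsf N(0,\sigma^2I_d)$ lies in $\cH_{L_0,\gamma}$. Every $\rho'\in\cN_\eta(\varphi)$ has $\int|\rho'-\varphi|\omega\le(e^\eta-1)\int\varphi\omega$. By Lemma~\ref{lem:subg}, $\cN_\eta(\varphi)\subset\cP$ for a small constant $\eta$. So by Theorem~\ref{thm:lower} the minimax risk is at least $c\,\rate(\varphi)$.

Applying Lemma~\ref{lem:band}(b) on the unit ball gives $\rate(\varphi)\ge c(n^{-a}+N^{-b})$. This settles the case $\gamma<d+1$. It also settles every case in which $N$ is bounded, so from now on $N$ is large.

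Let $\Lambda$ solve $N\varphi(\Lambda e_1)=\Lambda^D$, so that $\Lambda\asymp\sqrt{\log N}$. For $\|x\|\le\Lambda$ we have $(N\varphi(x))^{-1/D}\le1/\Lambda\le C/(1+L_0\|x\|)$. Lemma~\ref{lem:band}(b) thus gives
\[
\rate(\varphi)\ge c\int_{\|x\|\le\Lambda}\varphi\,(N\varphi)^{-b}.
\]
If $\gamma=d+1$, then $b=1$ and the right side is of order $\Lambda^d/N$. If $\gamma>d+1$, restrict the integral to the shell $\Lambda-1/\Lambda\le\|x\|\le\Lambda$. The shell has volume of order $\Lambda^{d-2}$, and $N\varphi\asymp\Lambda^D$ on it. Hence $\rate(\varphi)\ge c\Lambda^{2d-1-\gamma}/N$, which is the third formula.

\paragraph{Lower bound when $\gamma>d+1$ and $\xi^2L>3$.}
We build a density with a plateau at height of order $1/N$. Choose $L_0\in(3\xi^{-2},L)$, $\sigma=L_0^{-1/2}$, $\sigma_1\in(\sqrt{3/L_0},\xi)$, and then $\delta\in(0,1/36)$ with $L_0(1/6-6\delta)>1/(2\sigma_1^2)$.

For $t\ge0$, let $f_0(t)=\min(t,|t-2|)$ and $F_0(t)=\int_0^tf_0$. Then $F_0(t)\ge t^2/6$. Indeed, the difference equals $t^2/3$ on $[0,1]$, is concave on $[1,2]$ with value $1/3$ at both ends, and equals $(t-3)^2/3$ on $[2,\infty)$.

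Extend $t\mapsto\min\{t,\max(|t-2|-2\delta,0)\}$ from $[0,\infty)$ to an odd function, and let $f$ be its convolution with a smooth even probability density supported in $[-\delta,\delta]$. Then $|f'|\le1$, and $|f-f_0|\le3\delta$ on $[0,\infty)$. Moreover $f(t)=t$ on $[0,1/2]$, $f=0$ on $[2-\delta,2+\delta]$, and $f(t)=t-2-2\delta$ for $t\ge3$. So $F(t)=\int_0^tf$ satisfies $F(t)\ge(1/6-6\delta)t^2$. The function $y\mapsto F(\|y\|)$ is smooth, and its derivatives of each order at least two are bounded. Its Hessian has eigenvalues $f'(\|y\|)$ and $f(\|y\|)/\|y\|$, which lie in $[-1,1]$. Define
\[
\rho_\Lambda(x)\propto\exp\big(-L_0\Lambda^2F(\|x\|/\Lambda)\big),\qquad\text{where}\quad L_0\Lambda^2F(2)=\log N .
\]
The score of $\rho_\Lambda$ is $L_0$-Lipschitz, and its derivatives of order $k\ge2$ are $O(\Lambda^{1-k})$. Hence $\rho_\Lambda\in\cH_{L_0,\gamma}$ for large $N$.

The unnormalized density equals $e^{-L_0\|x\|^2/2}$ for $\|x\|\le\Lambda/2$, and is everywhere at most $e^{-L_0(1/6-6\delta)\|x\|^2}$. By dominated convergence, as $N\to\infty$ its normalizing constant converges to that of $\varphi$, and $\int|\rho_\Lambda-\varphi|\omega\to0$. Lemma~\ref{lem:subg} now shows that $\cN_\eta(\rho_\Lambda)\subset\cP$ for a small constant $\eta$ and all large $N$.

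On the annulus $(2-\delta)\Lambda\le\|x\|\le(2+\delta)\Lambda$, the score vanishes and $\rho_\Lambda\asymp1/N$. Lemma~\ref{lem:band}(b) gives $h_{\rho_\Lambda}\ge c$ there. Thus $\rate(\rho_\Lambda)\ge c\Lambda^d/N\asymp N^{-1}(\log N)^{d/2}$, and Theorem~\ref{thm:lower} completes the proof. \qed

\section{Proof for the differentially private diffusion model}\label{app:ddpm}

We prove Theorem~\ref{thm:ddpm}. The histogram and the score estimator are each $(\eps/2,0)$-DP, and everything else is post-processing. For the upper bound we may assume that $h_n$ is below a small constant, since total variation is at most one.

\paragraph{Density error.}
Let $\rho_A$ be $\rho$ conditioned on the bin $A$, and let $\hat\rho_A$ be the density proportional to $e^{\hat V}\one_A$. By the definition of $\bar p$, we have $\sum_A|\bar p_A-\rho(A)|\le2\sum_A|\tilde p_A-\rho(A)|+\rho(\Omega^c)$. Hence
\begin{equation}\label{eq:l1}
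\|\hat\rho-\rho\|_{L^1}\le2\rho(\Omega^c)+2\sum_A|\tilde p_A-\rho(A)|+\sum_A\rho(A)\|\hat\rho_A-\rho_A\|_{L^1}.
\end{equation}
The first term is at most $Ce^{-c\Lambda^2}\le Ch_n^{\gamma+1}$. The number of bins is at most $C\Lambda^d+Ch_n^{-d}\sum_\nu(1+\|\nu\|)^{-2d}\le Ch_n^{-d}$. So the second term has expectation at most
\[
C(nh_n^d)^{-1/2}+C(Nh_n^d)^{-1}\le Ch_n^{\gamma+1}.
\]

For the third term, let $V(x)=\log(\rho(x)/\rho(c_A))$ for $x\in A$. The bin containing $x$ has side at most $Ch_n(1+\|x\|)^2$, and $\|s(x)\|\le C(1+\|x\|)$. Hence $|V|\le Ch_n\Lambda^3\le1$. It follows that $\rho$ is constant up to a bounded factor on each bin, that clipping only brings $\hat V$ closer to $V$, and that
\[
\rho(A)\|\hat\rho_A-\rho_A\|_{L^1}\le C\int_A|\hat V-V|\rho .
\]
By Lemma~\ref{lem:band}(b) and $\rho\le C$, we have $h_\rho\le Ch_n\rho^{-1/D}$, and this remains true with $\eps/2$ in place of $\eps$. Applying \eqref{eq:pointwise} along the segment from $c_A$ to $x$ gives
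\[
\E|\hat V(x)-V(x)|\le Ch_n^{\gamma+1}(1+\|x\|)^{2+2k_0}\rho(x)^{-\gamma/D}.
\]
By \eqref{eq:holder}, the third term of \eqref{eq:l1} also has expectation at most $Ch_n^{\gamma+1}$.

\paragraph{Sampling error.}
The distribution $\mathsf P_\delta\rho$ is the law of $e^{-\delta}(X+\sqrt{e^{2\delta}-1}\,W)$. Differentiating along the path shows that a translation by $z$ moves $\rho$ in $L^1$ by at most $\|z\|\,\E\|s(X)\|$, and that a dilation by $e^{-\delta}$ moves it by at most $\delta\,\E|d+\langle X,s(X)\rangle|$. So, as in \citet{gao26}, $\TV(\rho,\mathsf P_\delta\rho)\le C\sqrt\delta$.

Lemma~\ref{lem:benton} applies to $\hat\rho$ with $\kappa=T/(K\delta)\le T\delta^3$ and $m_2\le d\Lambda^2$. It bounds $\mathrm{KL}(\mathsf P_\delta\hat\rho\,\|\,\hat\rho_1)$ by $C(T^2+\Lambda^2)\delta^2\le C\delta$. By Pinsker's inequality and data processing,
\[
\TV(\rho,\hat\rho_1)\le\TV(\rho,\mathsf P_\delta\rho)+\TV(\rho,\hat\rho)+\TV(\mathsf P_\delta\hat\rho,\hat\rho_1)\le\TV(\rho,\hat\rho)+C\sqrt\delta .
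\]
Since $\sqrt\delta=h_n^{\gamma+1}$, the upper bound follows.

\paragraph{Lower bound.}
Take the Gaussian $\varphi$ and the constant $\eta$ with $\cN_\eta(\varphi)\subset\cP$ from Appendix~\ref{app:minimax}. Let $\ell\asymp h_n$ be a power of two that is a small enough multiple of $h_n$. We can then place $I\asymp\ell^{-d}$ dyadic cubes $Q_i$ of side $\ell$ with disjoint windows in $[0,1]^d$, such that $\varphi(W_i)\le C\ell^d\le\tau(\ell)$. The construction in Appendix~\ref{app:lower} gives densities $\rho_\vartheta\in\cP$ whose private output laws at adjacent vertices are within $1/2$ in total variation.

If $\vartheta_i\ne\vartheta_i'$, then on $Q_i$ both densities are at least $c$, and their log-ratio is affine with gradient $\pm\lambda\ell^\gamma e_1$. Thus $\int_{Q_i}|\rho_\vartheta-\rho_{\vartheta'}|\ge c\ell^{d+\gamma+1}$. So $\TV(\rho_\vartheta,\rho_{\vartheta'})$ is at least $c\ell^{d+\gamma+1}$ times the Hamming distance between $\vartheta$ and $\vartheta'$. Assouad's lemma gives a minimax risk of at least $cI\ell^{d+\gamma+1}\asymp h_n^{\gamma+1}$. \qed

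\end{document}
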